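\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{mathptmx}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\ee}{\mathrm{e}}

\title{\LARGE \bf
A short proof of convergence for robust\\ leader--follower density control on the circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A large population of uncontrolled agents can be driven to a prescribed density by controllable leaders. For a continuum model on the circle with worst-case constant drifts, Salzano, Maffettone and di Bernardo used singular perturbation theory to conclude that the followers converge if the leaders' gain is large enough. We give a shorter, elementary proof that covers every positive gain and yields an explicit exponential bound. The leaders' error is kept inside the followers' flux, where diffusion absorbs it, and one linear differential inequality remains. We keep the original assumptions on the target and the followers' gains and, like the original, take the existence of global weak solutions as given. From the leaders we need only the exponential decay used in the original proof. We prove this decay after correcting a sign and a gain condition in the printed leaders' law. For perturbed leaders, the corrected condition requires a Lipschitz reference.
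\end{abstract}

\section{Introduction}
When a swarm, a crowd or a traffic flow contains many agents, it is convenient to control their density rather than their individual states. In the \emph{continuification} approach, the agents' equations are replaced by a partial differential equation (PDE), a feedback law is designed for the PDE, and its output is sampled to actuate the agents \cite{nikitin,review}.

Often only some agents, the leaders, can be actuated. For unperturbed populations, Maffettone et al.\ \cite{leader} deduced convergence of the followers' density from exponential convergence of the leaders and the Poincar\'e--Wirtinger inequality. Bounded perturbations of a single actuated population were treated in \cite{robust}. Salzano, Maffettone and di Bernardo \cite{source} merged the two designs. Their main result \cite[Theorem~2]{source} states that, under conditions on the target and the switching gains, the followers' error tends to zero in $\mathcal{L}^2$ from any initial condition, provided the leaders' proportional gain $k_p^L$ is sufficiently large. Its proof, the only earlier one we know of, analyzes an ideal followers' loop, adds two coupling estimates, forms a nonlinear comparison system, and applies Tikhonov's theorem.

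In this paper, we replace that argument with one energy estimate for the followers, which is linear in the squared error and can be integrated directly. The key is to neither split nor differentiate the flux caused by the leaders' error. We obtain exponential convergence along every global weak solution on which the leaders' error decays exponentially, at any rate. Hence no timescale separation is needed. We also prove the leaders' decay, which \cite{source} takes from \cite{robust}, for every $k_p^L>0$. This requires correcting two apparent misprints in the leaders' law, without which the decay can fail (Sec.~\ref{sec:printed}). If the leaders are perturbed, the corrected gain condition presupposes a reference that is Lipschitz in space.

The tools are classical. The controller, the $\mathcal{L}^2$ energy and the treatment of the feedforward and switching terms come from \cite{leader,robust,source}. Absorbing a flux into the diffusion is a standard parabolic estimate, used in density control by Zheng, Han and Lin \cite[Theorem~4]{zheng}. Hosfeld, Jacob and Schwenninger \cite{hosfeld} proved a related integral input-to-state stability property for a bilinear Fokker--Planck equation. Our last step is the growth-rate argument familiar from cascaded systems; see, e.g., \cite{panteley}. Our contribution is the shorter route to the theorem of \cite{source}, and no result of these papers is invoked in the proofs.

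\section{Mathematical modeling}
\subsection{Macroscopic model}
On the circle $\Omega=\mathbb{R}/2\pi\mathbb{Z}$, the densities of leaders and followers obey the bounding systems of \cite{source},
\begin{subequations}\label{eq:model}
\begin{align}
\rho^L_t+\left[\rho^L(u\pm r)\right]_x&=0,\label{eq:leaders}\\
\rho^F_t+\left[\rho^F(v^{FL}\pm k)\right]_x&=D\rho^F_{xx}.\label{eq:followers}
\end{align}
\end{subequations}
Here $u$ is the control field, $D>0$, the constants $r,k\geq0$ are the perturbation bounds, and the two signs are fixed independently. The leaders induce the velocity $v^{FL}=f*\rho^L$. The odd periodic kernel of \cite{source} can be written as
\begin{equation}\label{eq:kernel}
f(x)=\frac{\sinh[(\pi-x)/\ell]}{\sinh(\pi/\ell)},\qquad 0<x<2\pi,
\end{equation}
with $\ell>0$. The masses $M^L$ and $M^F$ are conserved.

\subsection{Problem statement}
Let $\bar\rho^F\in W^{2,\infty}(\Omega)$ be a positive target density of mass $M^F$, and set
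\begin{equation}
e^F=\bar\rho^F-\rho^F,\qquad g_1=\left(\bar\rho^F_x/\bar\rho^F\right)_x .
\end{equation}
The goal is $\Vert e^F(t)\Vert_2\to0$, where $\Vert\cdot\Vert_p$ is the norm of $\mathcal{L}^p(\Omega)$. To achieve it, the leaders track a reference $\bar\rho^L$ of mass $M^L$, with error $e^L=\bar\rho^L-\rho^L$. Both errors have zero mean.

As in \cite[Remark~2]{source}, solutions are weak, and we take their existence as given. Precisely, a \emph{solution} is defined for all $t\geq0$, satisfies \eqref{eq:model} and the control laws in the sense of distributions, and has
\begin{gather*}
e^F\in\mathcal{L}^2(0,T;H^1),\qquad e^F_t\in\mathcal{L}^2(0,T;H^{-1}),\\
e^L\in C([0,T];\mathcal{L}^2)
\end{gather*}
for every $T>0$. The first two properties imply that $\Vert e^F\Vert_2^2$ is absolutely continuous on $[0,T]$, with derivative $2\langle e^F_t,e^F\rangle$ \cite[Ch.~III, Lemma~1.2]{temam}. Differential inequalities are meant for almost every $t$.

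\section{Control design}
We go through the stages of the design in \cite{source} and prove what is needed at each. The time-dependent coefficients $\alpha k_s^F$ and $k_s^L$ below are locally integrable, and $\sign(0)$ may be any measurable selection from $[-1,1]$. Both switching terms are handled by the pointwise fact
\begin{equation}\label{eq:switch}
z\,(d-\sigma\sign z)\leq0\qquad\text{whenever } |d|\leq\sigma .
\end{equation}
We also use the Poincar\'e--Wirtinger inequality: $\Vert z\Vert_2\leq\Vert z_x\Vert_2$ for every $z\in H^1(\Omega)$ with zero mean.

\subsection{Followers' control}
The velocity that the leaders should induce is
\begin{equation}\label{eq:vbar}
\bar v=(1-\alpha)v^{FF}+\alpha v^{FB},\qquad v^{FF}=D\bar\rho^F_x/\bar\rho^F,
\end{equation}
where $\alpha(t)\in(0,1]$ is measurable and
\begin{equation}\label{eq:qF}
\left(\rho^Fv^{FB}\right)_x=q^F=-k_p^Fe^F-k_s^F(t)\sign e^F+\beta(t).
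\end{equation}
The offset $\beta$ gives $q^F$ zero mean. We assume
\begin{subequations}\label{eq:hyp}
\begin{gather}
\Vert g_1\Vert_\infty<2,\qquad k_p^F\geq0,\\
\alpha k_s^F\geq\alpha D\Vert\bar\rho^F_{xx}\Vert_\infty+k\Vert\bar\rho^F_x\Vert_\infty.\label{eq:gainF}
\end{gather}
\end{subequations}
These are the hypotheses of \cite[Theorem~1]{source}, with equality also allowed in the gain conditions. Define
\begin{equation}
\lambda=D\left(1-\tfrac12\Vert g_1\Vert_\infty\right)>0,\qquad w=\bar v-v^{FL}.
\end{equation}

\begin{theorem}\label{thm:followers}
Assume \eqref{eq:vbar}--\eqref{eq:hyp}, and let the velocity mismatch $w$ be bounded on bounded time intervals. Then every solution of \eqref{eq:followers} satisfies
\begin{equation}\label{eq:energy}
\ddt\Vert e^F\Vert_2^2\leq-(\lambda+2\alpha k_p^F)\Vert e^F\Vert_2^2+\frac1\lambda\Vert\rho^Fw\Vert_2^2 .
\end{equation}
\end{theorem}

\begin{proof}
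Write $e,\rho,\bar\rho$ for $e^F,\rho^F,\bar\rho^F$, and put $b=(1-\alpha)v^{FF}\pm k$. The drift in \eqref{eq:followers} equals $b+\alpha v^{FB}-w$, so
\begin{equation*}
e_t=(\rho b-D\rho_x-\rho w)_x+\alpha q^F .
\end{equation*}
Substitute $\rho=\bar\rho-e$ in the first two terms, leaving $\rho w$ intact. Since $\bar\rho b-D\bar\rho_x=-\alpha D\bar\rho_x\pm k\bar\rho$, we get
\begin{equation}\label{eq:error}
e_t=(De_x-be-\rho w)_x-\alpha k_p^Fe+s^F+\alpha\beta,
\end{equation}
where
\begin{equation*}
s^F=-\alpha D\bar\rho_{xx}\pm k\bar\rho_x-\alpha k_s^F\sign e .
\end{equation*}
Now test \eqref{eq:error} with $2e$. The offset drops out because $e$ has zero mean, and $es^F\leq0$ by \eqref{eq:switch} and \eqref{eq:gainF}. Integration by parts gives
\begin{align*}
&\ddt\Vert e\Vert_2^2+2\alpha k_p^F\Vert e\Vert_2^2\\
&\qquad\leq-2D\Vert e_x\Vert_2^2-\int_\Omega b_xe^2\dx+2\int_\Omega\rho w\,e_x\dx\\
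&\qquad\leq-2\lambda\Vert e_x\Vert_2^2+2\Vert\rho w\Vert_2\Vert e_x\Vert_2\\
&\qquad\leq-\lambda\Vert e_x\Vert_2^2+\lambda^{-1}\Vert\rho w\Vert_2^2 .
\end{align*}
The second inequality uses $|b_x|\leq D\Vert g_1\Vert_\infty$ and $\Vert e\Vert_2\leq\Vert e_x\Vert_2$, and the third completes a square. Using $\Vert e\Vert_2\leq\Vert e_x\Vert_2$ once more yields \eqref{eq:energy}.
\end{proof}

\begin{remark}
The case $w=0$ gives \cite[Theorem~1]{source}, so the ideal loop needs no separate analysis.
\end{remark}

\subsection{Deconvolution}
The leaders' reference is the solution of $f*\bar\rho^L=\bar v$ with mass $M^L$. For completeness, we check the formula used in \cite{leader,source}. Since $f$ is odd, $\bar v$ must have zero mean. The field $v^{FF}=D(\log\bar\rho^F)_x$ has this property, and the integration constant in \eqref{eq:qF} is chosen so that $v^{FB}$ has it too. Set
\begin{equation}\label{eq:reference}
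\bar\rho^L=\frac{\bar v_x}{2}-\frac{1}{2\ell^2}\int_0^x\bar v(y,t)\,\mathrm{d}y+G(t),
\end{equation}
where $G$ fixes the mass. By \eqref{eq:kernel}, $f_{xx}-f/\ell^2$ is twice the derivative of the Dirac mass at $0$. Hence $(f*\bar\rho^L)_x=\bar v_x$, and $f*\bar\rho^L=\bar v$ because both sides have zero mean.

It follows that $w=f*e^L$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:w}
\Vert w\Vert_\infty\leq\Vert f\Vert_2\Vert e^L\Vert_2 .
\end{equation}

\begin{remark}
In \cite{source}, $\alpha$ is computed from the state and the available mass $M^L$, to keep $\bar\rho^L$ nonnegative. Our estimates hold for any rule with values in $(0,1]$ that respects \eqref{eq:gainF}. They need neither continuity of $\alpha$ nor a positive lower bound on it.
\end{remark}

\subsection{Leaders' control}
The field $u$ is defined by $(\rho^Lu)_x=q^L$, with
\begin{subequations}\label{eq:lawL}
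\begin{gather}
q^L=-k_p^Le^L-k_s^L(t)\sign e^L-\bar\rho^L_t+\delta(t),\label{eq:qL}\\
k_p^L>0,\qquad k_s^L(t)\geq\Vert r\bar\rho^L_x(\cdot,t)\Vert_\infty,\label{eq:gainL}
\end{gather}
\end{subequations}
where $\delta$ gives $q^L$ zero mean. For $r=0$, the last condition is just $k_s^L\geq0$. This is the law of \cite{source} with the two corrections explained in Sec.~\ref{sec:printed}. Inserting it in \eqref{eq:leaders}, we obtain
\begin{equation}\label{eq:errorL}
e^L_t\pm re^L_x=-k_p^Le^L+s^L+\delta,
\end{equation}
where $s^L=\pm r\bar\rho^L_x-k_s^L\sign e^L$. By \eqref{eq:switch}, $e^Ls^L\leq0$.

In the frame rotating at speed $\pm r$, norms are unchanged and the left-hand side of \eqref{eq:errorL} is a time derivative. The right-hand side lies in $\mathcal{L}^1(0,T;\mathcal{L}^2)$, so we may test with $2e^L$. As $e^L$ has zero mean, we get $\ddt\Vert e^L\Vert_2^2\leq-2k_p^L\Vert e^L\Vert_2^2$. Therefore
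\begin{equation}\label{eq:decay}
\Vert e^L(t)\Vert_2\leq\ee^{-\kappa t}\Vert e^L(0)\Vert_2,\qquad t\geq0,
\end{equation}
with $\kappa=k_p^L$. (For a time-varying gain, take its infimum.)

\subsection{Coupled stability analysis}

\begin{theorem}\label{thm:coupled}
Consider a solution of \eqref{eq:model} with the followers' law \eqref{eq:vbar}--\eqref{eq:qF} and the reference \eqref{eq:reference}, under hypotheses \eqref{eq:hyp}. Let the leaders use \eqref{eq:lawL} with any $k_p^L=\kappa>0$ or, more generally, any law for which \eqref{eq:decay} holds with some $\kappa>0$. Then, for all $t\geq0$,
\begin{equation}\label{eq:main}
\Vert e^F(t)\Vert_2^2\leq\ee^{-\gamma t}\left[\ee^{A}\Vert e^F(0)\Vert_2^2+(\ee^{A}-1)\Vert\bar\rho^F\Vert_2^2\right],
\end{equation}
where
\begin{equation*}
\gamma=\min\{\kappa,\ \lambda+2k_p^F\inf\alpha\},\qquad
A=\frac{2\Vert f\Vert_2^2\Vert e^L(0)\Vert_2^2}{\lambda\kappa}.
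\end{equation*}
In particular, $e^F$ converges to zero exponentially in $\mathcal{L}^2(\Omega)$, whatever the initial errors.
\end{theorem}

\begin{proof}
Let
\begin{equation*}
Z(t)=\Vert\bar\rho^F\Vert_2^2+\ee^{\gamma t}\Vert e^F(t)\Vert_2^2 .
\end{equation*}
Since $\rho^F=\bar\rho^F-e^F$, we have $\Vert\rho^F\Vert_2^2\leq2Z$. By \eqref{eq:energy}, \eqref{eq:w}, \eqref{eq:decay} and the choice of $\gamma$,
\begin{equation*}
Z_t\leq\frac{2}{\lambda}\,\ee^{\gamma t}\Vert w\Vert_\infty^2\,Z\leq A\kappa\,\ee^{-\kappa t}Z .
\end{equation*}
Dividing by $Z>0$ and integrating gives $Z(t)\leq\ee^AZ(0)$, which is \eqref{eq:main}.
\end{proof}

\begin{remark}
The bounds \eqref{eq:decay} and \eqref{eq:main} vanish with the initial errors, so they also give Lyapunov stability of $(e^F,e^L)=(0,0)$. Raising $k_p^L$ improves the transient bound, since $A$ is proportional to $1/k_p^L$, but convergence has no gain threshold.
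\end{remark}

\section{Discussion}
\subsection{Comparison with the original proof}
Three steps of the argument in \cite{source} have been removed.

The first is the pair of coupling estimates. In \cite{source}, the flux $\rho^Fw$ is split in two and the derivative of each part is estimated. This brings in $\Vert f_x\Vert_2$, which needs further care because $f$ jumps at the origin. Here the derivative falls on $e^F$, and the estimates use only $f\in\mathcal{L}^2(\Omega)$.

The second is the nonlinear comparison system for $V^F=\frac12\Vert e^F\Vert_2^2$ and $V^L=\frac12\Vert e^L\Vert_2^2$. It contains the term $\sqrt{V^F}\sqrt{V^L}$, which is not Lipschitz at the equilibrium. By retaining the dissipation $\Vert e^F_x\Vert_2^2$ until the coupling has been absorbed, we never meet a square root.

The third is Tikhonov's theorem, whose use requires justification for this nonsmooth system, on an infinite time interval and for arbitrary initial data. It is replaced by the integration of $Z_t/Z$.

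\subsection{The leaders' law as printed}\label{sec:printed}
In \cite[Sec.~III-D]{source}, the law \eqref{eq:qL} appears with $+\bar\rho^L_t$, and the gain condition reads $k_s^L>k\Vert\bar\rho^L\Vert_\infty$. The proof there uses the law only through the asserted inequality $V^L_t\leq-k_p^LV^L$. That inequality implies \eqref{eq:decay} with $\kappa=k_p^L/2$, so Theorem~\ref{thm:coupled} applies whenever it holds.

The printed formulas, however, do not ensure it. With the printed sign, the right-hand side of \eqref{eq:errorL} gains the term $2\bar\rho^L_t$. Prescribe the reference $\bar\rho^L=2+\cos(x-\omega t)$ and the initial error $e^L=\varepsilon\sin x$. At $t=0$,
\begin{equation*}
V^L_t=\pi\varepsilon(2\omega\mp r)-4k_s^L|\varepsilon|-\pi k_p^L\varepsilon^2 .
\end{equation*}
The printed condition only asks for $k_s^L>3k$, so it allows $\pi|2\omega\mp r|>4k_s^L$. In that case, however large $k_p^L$ is, $V^L_t>0$ for small $\varepsilon$ of the appropriate sign. Taking $r=0$ and $\omega$ large shows why the sign must change. Taking $\omega=0$ and $r$ large shows why the gain condition must involve $r$. We therefore read \eqref{eq:lawL} as the intended law, and make no claim for the printed one when \eqref{eq:decay} fails.

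For $r>0$, condition \eqref{eq:gainL} requires $\bar\rho^L$ to be Lipschitz in space. This is a real restriction of the design, because the switching term in \eqref{eq:qF} can create jumps in \eqref{eq:reference}. It is used only to establish \eqref{eq:decay}, and it disappears for $r=0$, the case simulated in \cite{source}.

\section{Conclusions}
We gave an elementary proof of the coupled convergence theorem of \cite{source}, with the leaders' law read as in \eqref{eq:lawL}. Keeping the leaders' error in flux form reduces the analysis to a linear scalar inequality. Under \eqref{eq:hyp}, this gives exponential convergence of global weak solutions for every positive leader gain.

The result concerns the bounding PDEs \eqref{eq:model}. We have not addressed their relation to the agent-based model, nor the well-posedness of the switching closed loop, including the positivity of the densities needed to recover $u$ and $v^{FB}$ from their fluxes.

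\end{document}
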